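# Root selection by the Newton-Anderson method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which solution the Anderson accelerated Newton method converges to when a generic double root is split in two by a small perturbation. Newton's method selects the same branch for all small perturbations, but Newton-Anderson(1) does not. For real problems, and for at least half of the initial iterates near the root, the selected branch switches infinitely often as the perturbation tends to zero. When a certain eigenvalue is real, these choices follow a shift register sequence of period 15. For complex problems the two domains of convergence become equidistributed. It is also shown that $\gamma$-safeguarding restores the choice made by Newton.

*Keywords:* Anderson acceleration, Newton iteration, nearly degenerate problems, domain of convergence

*MSC:* 65B05, 65H10

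## 1. Introduction

The aim of this paper is to determine which solution is found by Anderson acceleration [1] of Newton's method when two solutions lie close together. The question comes from the benchmark study [2]. There, a degenerate root of a polynomial system was split in two, and the resulting domains of attraction for Newton-Anderson were seen to be quite unlike those for Newton. This matters because the method is used near bifurcation points [3]. In a real problem the two roots have Jacobian determinants of opposite sign, so at most one of them is a stable equilibrium.

Newton's method is known to converge linearly to a double root from a star-shaped domain of density one [4, 5], and its behavior on nearly degenerate problems was studied in [6]. Newton-Anderson was shown in [7] to converge superlinearly to multiple roots of scalar equations. For degenerate systems, local convergence at an improved linear rate was proved in [8] for a modification called $\gamma$-safeguarding, and this was extended in [3, 9]. These results on Newton-Anderson concern a single root, and do not address the choice between two.

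Here the choice is determined for the unmodified method of depth one, at a generic double root in any dimension $n\ge2$. Let the perturbed roots be about $2\delta$ apart. Run the method on the *unperturbed* problem, and find the iterate whose error is closest to $\delta$ on a logarithmic scale. Theorem 7 shows that, apart from near ties, the perturbed iteration converges to the root on the side of that iterate. This rule has the following consequences as $\delta\to0$.

- For real problems, the selected root switches infinitely often for at least half of the nearby initial iterates. When a certain eigenvalue is real, which is always so for $n=2$, the choices have period 15, and the roots are found with frequencies $7/15$ and $8/15$ (Theorem 9).
- For complex problems, each root attracts asymptotically half of every measurable subset of an open set of density one. Knowing the initial iterate to any fixed accuracy then says nothing about the root (Theorem 10).

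In contrast, the choices of Newton's method and of the $\gamma$-safeguarded method do not depend on $\delta$ (Theorem 8).

Some of the ingredients are classical. The coordinate $(\delta+t)/(\delta-t)$ for quadratic equations goes back to Schröder and Cayley [10], and its Fibonacci behavior under secant iterations is well known. Lemma 3 is a standard estimate of the kind found in [11, 12]. The exclusion of initial iterates in Lemma 5 follows the usual pattern of small divisor arguments.

The selection rule is proved in Section 2, and the domains of convergence are studied in Section 3. The two iterations are stated next. Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The Euclidean inner product $(\cdot,\cdot)$ is linear in its first argument, and $b\cdot y=\sum b_iy_i$.

**Algorithm 1** (Newton's method). Choose $x_0$. For $k=0,1,\dots$, set $x_{k+1}=g(x_k)$, where $g(x)=x-[f'(x)]^{-1}f(x)$.

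**Algorithm 2** (Newton-Anderson(1)). Choose $x_0$. Set $x_1=g(x_0)$ and $w_1=x_1-x_0$. For $k=1,2,\dots$

- Compute $w_{k+1}=g(x_k)-x_k$.
- Compute $\gamma^{k+1}=(w_{k+1},w_{k+1}-w_k)/\|w_{k+1}-w_k\|^2$, with $\gamma^{k+1}=0$ if $w_{k+1}=w_k$.
- Set $x_{k+1}=(1-\gamma^{k+1})g(x_k)+\gamma^{k+1}g(x_{k-1})$.

### 1.1. Setting

**Assumption 1.** Let $n\ge2$, and let $f(x,\varepsilon)\in\mathbb K^n$ be analytic near $(x^*,0)\in\mathbb K^n\times\mathbb R$. At $\varepsilon=0$, suppose $f(x^*)=0$, the null space of $f'(x^*)$ is spanned by a unit vector $e$, and $f''(x^*)(e,e)$ is not in the range of $f'(x^*)$. For small $\varepsilon>0$, suppose $f(\cdot,\varepsilon)$ has two distinct roots in $\mathbb K^n$ near $x^*$.

This includes folds and transcritical bifurcations. Both algorithms commute with translations and unitary changes of variable, and are unchanged if $f$ is multiplied by an invertible matrix. These operations give a normal form.

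Write $x=(t,y)\in\mathbb K\times\mathbb K^{n-1}$ and $f=(f_1,f_2)$, and arrange that $x^*=0$ and $f'(0)=\operatorname{diag}(0,I)$ at $\varepsilon=0$. By the implicit function theorem, the equations $f_2=0$, $\det f'=0$ have a solution depending analytically on $\varepsilon$. Move the origin to that point, rotate the null vector there onto the $t$-axis, and multiply $f$ by a matrix, all analytically in $\varepsilon$, to obtain
$$
f_1=-\delta^2+P(x)+O_3,\qquad f_2=y+R(x)+O_3, \tag{1}
$$
$$
P(x)=t^2+2t\,b\cdot y+P_0(y),\qquad R(x)=t^2a+2tBy+R_0(y).
$$
Here $P_0$ and $R_0$ are homogeneous quadratics, and $O_i$ denotes an analytic function of $(x,\varepsilon)$ which is $O(\|x\|^i)$.

Eliminating $y$ from $f=0$ gives $t^2(1+O(t))=\delta^2$. Thus $\delta^2$ is analytic in $\varepsilon$, nonzero for $\varepsilon>0$, and positive there if $\mathbb K=\mathbb R$. If $\mathbb K=\mathbb C$, it is made positive by the choice of phase of the null vector. In both cases, for some integer $\ell\ge1$,
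$$
\delta>0,\qquad \delta^2\sim \mathrm{const}\cdot\varepsilon^{\ell},\qquad x_\pm=(\pm\delta,0)+O(\delta^2),
$$
where $x_\pm$ are the two roots. The coordinates of a fixed initial iterate vary by $O(\varepsilon)$. Let $D(x)=t+b\cdot y$, and, using the coefficients at $\varepsilon=0$, define
$$
M=B-ab^T .
$$

**Assumption 2.** The following hold at $\varepsilon=0$.

1. $M$ is invertible. Either it has only one eigenvalue $\mu$ of largest modulus, and $\mu$ is simple, or $\mathbb K=\mathbb R$ and its eigenvalues of largest modulus are a simple pair $\mu,\bar\mu$ with $\arg(\mu)/\pi$ irrational. The eigenvector for $\mu$ is not annihilated by $y\mapsto b\cdot y$.
2. There is $\xi\in\mathbb C^n$ with $P(\xi)=0$ and $\xi_1D(\xi)\det f''(0)(\xi,\cdot)\ne0$, and with $\xi\cdot\xi\neq0$ if $\mathbb K=\mathbb R$.

Assumption 2 involves only the quadratic coefficients, and holds for almost every choice of them. This is clear for the first part. The second fails only if $P$ divides the square of the product of the other listed polynomials. That is an algebraic condition on the coefficients, since $P$ is monic in $t$. It is not satisfied by $P=t^2+2ty_1$, $R=2ty$, as is seen from $\xi=(-2,1,0,\dots,0)$.

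Both assumptions are in force for the remainder of the paper. Lebesgue measure is denoted by $|\cdot|$. The *density* of a set is the limit, as $s\to0$, of the fraction it occupies of the ball of radius $s$ about $x^*$. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. Convergence theory

The first subsection collects estimates for a single step. The second describes the iteration at $\varepsilon=0$, including the signs or phases of the iterates. These results are combined in Theorem 7.

### 2.1. A single step

Write $g=(g^t,g^y)$. Block elimination in $f'(x)g(x)=f'(x)x-f(x)$ gives
$$
g^t=\frac{\delta^2+P(x)+O_3}{2D(x)+O_2},\qquad g^y=R(x)+O_3-(2ta+2By+O_2)\,g^t, \tag{2}
$$
and $f'(x)$ is invertible where the denominator is nonzero. In this subsection $x=t(1,\eta)$ is the current iterate, $x'=t'(1,\eta')$ is the previous one, and $(\hat t,\hat y)$ is the next.

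**Lemma 1** (A step far from the roots). *Let $r=t/t'$ lie in a compact subset of $\mathbb K\setminus\{1\}$. Let $\kappa=\delta^2/t^2$, and let $z=(t',\eta,\eta',\kappa)$ and $\varepsilon$ be small. Then $\hat t=t\Phi$ and $\hat y=tt'\Psi$, where $\Phi$ and $\Psi$ are real-analytic in $(r,z,\varepsilon)$, and*
$$
\begin{aligned}
\Phi&=\frac{b\cdot(\eta-\eta')}{1-r}-c_0t'+(1+r)\kappa+O(\|z\|^2+\varepsilon\|z\|),\\
\Psi&=\frac{M(r\eta-\eta')}{1-r}-(1+r)t'd_0-r\kappa a+O(\|z\|^2+\varepsilon\|z\|).
\end{aligned}\tag{3}
$$
*Here $c_0\in\mathbb K$ and $d_0\in\mathbb K^{n-1}$ depend only on $f$, and $a,b$ are taken at $\varepsilon=0$.*

**Proof.** By (2), $g(x)=(tU,t^2H)$, where $U$ and $H$ are analytic in $(t,\eta,\kappa,\varepsilon)$. To first order in $(t,\eta,\kappa)$,
$$
U=\tfrac12(1+\kappa+b\cdot\eta+c_0t),\qquad H=M\eta+td_0-\kappa a .
$$
The update step is $tW$ with $W=(U-1,\,tH-\eta)$. Let primes denote the same quantities at $x'$, where $\kappa'=r^2\kappa$. Then $\gamma=r\hat\gamma$ with $\hat\gamma=(W,rW-W')/\|rW-W'\|^2$, and
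$$
\Phi=(1-r\hat\gamma)U+\hat\gamma U',\qquad \Psi=(1-r\hat\gamma)rH+\hat\gamma H'.
$$
The denominator of $\hat\gamma$ equals $|1-r|^2/4$ at $z=0$, which gives analyticity. The $y$-components of $W$ and $W'$ are $O(\|z\|)$, so
$$
\hat\gamma=\frac{U-1}{r(U-1)-(U'-1)}+O(\|z\|^2)=-\frac1{1-r}+O(\|z\|).
$$
Up to $O(\|z\|^2)$, it follows that $\Phi=2(U-U')/(1-r)$ and $\Psi=(rH-H')/(1-r)$. This is (3). ∎

Closer to the roots, the iteration is compared with the one for the scalar equation $t^2=\delta^2$. For that equation the Newton step, the update step and the Newton-Anderson step are
$$
g_0(t)=\frac{t^2+\delta^2}{2t},\qquad w_0(t)=g_0(t)-t,\qquad T(t,t')=\frac{\delta^2(t+t')}{\delta^2+tt'} .
$$
Let $m(t)=|t|+\delta^2/|t|$ and $q(t)=\log|(\delta+t)/(\delta-t)|$. Direct computation gives
$$
q(g_0(t))=2q(t),\qquad q(T(t,t'))=q(t)+q(t'),\qquad \tanh q(t)=\frac{2\delta}{m(t)}\,\frac{\operatorname{Re}t}{|t|}. \tag{4}
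$$
Each sector $|\arg t|\le\phi<\pi/2$ is preserved by $T$, because $1/T=(t+t')^{-1}+\delta^{-2}(1/t+1/t')^{-1}$. For $t,t'$ in such a sector,
$$
|w_0(t)-w_0(t')|=\frac{|t-t'|\,|\delta^2+tt'|}{2|tt'|}\ \ge\ \frac{\cos\phi}{2}\,\frac{|t-t'|}{|t|+|t'|}\,\bigl(m(t)+m(t')\bigr). \tag{5}
$$

**Lemma 2** (Comparison with the scalar equation). *Let $m=m(t)$ and $m'=m(t')$. If $|t|+\|\eta\|\le\zeta$ with $\zeta$ small, then*
$$
g^t(x)=g_0(t)+O(m\zeta),\qquad g^y(x)=O(\delta^2+|t|m\zeta). \tag{6}
$$
*Suppose also that $|t'|+\|\eta'\|\le\zeta$, $m\le C_0m'$ and $|w_0(t)-w_0(t')|\ge m'/C_0$. Then for small $\zeta$, with constants depending on $C_0$,*
$$
\hat t=T(t,t')+O(m\zeta),\qquad \hat y=O(\delta^2+mm'\zeta). \tag{7}
$$

**Proof.** Estimate (6) follows from (2), using $t^2a-2ta\,g_0(t)=-\delta^2a$. Since $\|y\|$ and $\delta^2$ are at most $m\zeta$, the update step at $x$ is $(w_0(t),0)+O(m\zeta)$, and likewise at $x'$. Hence $\gamma=O(m/m')$, and $\gamma$ differs from its value for the scalar equation by $O(m\zeta/m')$. Substitution into $(1-\gamma)g(x)+\gamma g(x')$ yields (7). ∎

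**Lemma 3** (Capture by a root). *Let $\delta$ be small, and let two consecutive iterates satisfy $q(t)\ge4$ and $\|\eta\|\le1/50$. Then Algorithm 2 converges to $x_+$. This remains true if the coefficients $\gamma^{k+1}$ are multiplied by arbitrary factors in $[0,1]$.*

**Proof.** Both iterates lie in the ball of radius $\delta/10$ about $x_+$. By (2), the map $X\mapsto g(\delta X)/\delta$ converges in $C^1$ to $((X_1^2+1)/(2X_1),0)$ on $\|X-(1,0)\|\le1/2$. Thus $g$ has Lipschitz constant at most $1/4$ on the ball. For $x_{k-1}$ and $x_k$ in the ball it follows that
$$
\|g(x_k)-g(x_{k-1})\|\le\tfrac13\|w_{k+1}-w_k\|,\qquad |\gamma^{k+1}|\,\|w_{k+1}-w_k\|\le\|w_{k+1}\|\le\tfrac54\|x_k-x_+\| .
$$
Therefore $\|x_{k+1}-x_+\|\le(\frac14+\frac5{12})\|x_k-x_+\|=\frac23\|x_k-x_+\|$. ∎

### 2.2. The degenerate problem

Write $x_k=t_k(1,\eta_k)$ and $v_k=\eta_k/t_{k-2}$. For $k\ge5$ define the state
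$$
S_k=(\log t_{k-3},\dots,\log t_k,\ v_{k-1},v_k),
$$
using nearby branches of the logarithm when states are compared. Also let
$$
V_k=1+\|v_{k-1}\|+\|v_k\|,\qquad \omega_k=|t_{k-3}|+\sum_{i=k-2}^k\Bigl|\frac{t_i}{t_{i-1}}\Bigr|,\qquad \chi_k=\frac{\delta^2}{|t_k^2t_{k-3}|}.
$$
If $V_k\omega_k$ is small and $\chi_k\le1$, then Lemma 1 applies with $\|z\|=O(V_k|t_{k-3}|)$. Dividing (3) by $-t_{k-3}$ gives
$$
t_{k+1}=\beta_k\,t_kt_{k-3},\qquad \beta_k=-(b\cdot v_{k-1}+E_k),\qquad v_{k+1}=\frac{Mv_{k-1}+E_k'}{b\cdot v_{k-1}+E_k}, \tag{8}
$$
where $E_k$ and $E_k'$ are functions of $S_k$ and $\varepsilon$. By (3), at $\varepsilon=0$ these functions and their first derivatives in $S_k$ are $O(V_k^2\omega_k)$. For fixed $S_k$, they differ from their values at $\varepsilon=0$ by $O(\chi_k+V_k\varepsilon)$.

The mean value theorem applied to (8) now gives a stability estimate. For each $\Lambda>1$ there is $C>1$ with the following property. Let $S_k$ belong to a run with $\varepsilon=0$, with $|b\cdot v_{k-1}|\ge\Lambda^{-k}$, $V_k\le\Lambda^k$ and $\omega_k\le C^{-k}$. Let $\tilde S_k$ belong to a run with parameter $\varepsilon\ge0$, and compute $\chi_k$ from $\delta(\varepsilon)$ and $S_k$. Then
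$$
\Delta:=\|\tilde S_k-S_k\|+\varepsilon+\chi_k\le C^{-k}\quad\Longrightarrow\quad\|\tilde S_{k+1}-S_{k+1}\|\le C^k\Delta . \tag{9}
$$
So over $k$ steps, small perturbations are amplified by at most $\exp(Ck^2)$. Any bound of this form is denoted by $N_k$.

Let $\rho=1.3802\ldots$ be the positive root of $X^4=X^3+1$. The only other real root lies in $(-0.82,-0.81)$, and the product of the four roots is $-1$. Hence all roots except $\rho$ lie inside the unit circle. Define
$$
(n_2,n_3,n_4,n_5)=(1,2,3,4),\qquad n_{k+1}=n_k+n_{k-3},
$$
so that $n_k\rho^{-k}$ has a limit $n_\infty>0$.

The next lemma shows that five steps bring a typical initial iterate into the range of (8). Let $\Pi=\{p\in\mathbb K^{n-1}:b\cdot p=1\}$.

**Lemma 4** (The first five steps). *Let $\varepsilon=0$. Almost every point of $\mathbb K^n$ is the center of a closed ball $\Gamma$ such that, for $x_0=s\xi$ with $\xi\in\Gamma$ and small $s>0$,*
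$$
t_k=s^{n_k}\bigl(t_k^0(\xi)+O(s)\bigr)\quad(2\le k\le5),\qquad v_k=v_k^0(\xi)+O(s)\quad(k=4,5),
$$
*with errors measured in $C^1(\Gamma)$. The functions $t_k^0$ and $v_k^0$ are homogeneous over $\mathbb K$, of degrees $n_k$ and $0$. On $\Gamma$, the functions $t_k^0$ and $b\cdot v_k^0$ do not vanish, and $p_k^0=v_k^0/(b\cdot v_k^0)$ is a submersion into $\Pi$ for $k=4,5$.*

**Proof.** Write $\xi=(\xi_1,\xi_y)$ and $e=(1,0)$. By (2), the leading terms of $x_1$ are $t_1=s\tau$ and $\eta_1=t_1u$, where
$$
\tau=\frac{P(\xi)}{2D(\xi)},\qquad u=\frac{R(\xi)-2\tau(\xi_1a+B\xi_y)}{\tau^2}.
$$
Then $w_1=s(\tau e-\xi)+O(s^2)$ and $w_2=-s\tau e/2+O(s^2)$. To leading order this gives $t_2=rt_1$ and $\eta_2=t_1\gamma u/r$, with
$$
\gamma=-\frac\tau2\,\frac{(e,\ \xi-3\tau e/2)}{\|\xi-3\tau e/2\|^2},\qquad r=\frac{1+\gamma}2 .
$$
Three applications of Lemma 1 now give
$$
v_3^0=\frac{r\,(2Mu+(1+r)d_0)}{b\cdot u+c_0r},\qquad
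v_4^0=\frac{\gamma Mu+r^2d_0}{\gamma\, b\cdot u-r\,b\cdot v_3^0+c_0r^2},\qquad
v_5^0=\frac{Mv_3^0}{b\cdot(v_3^0-rv_4^0)} .
$$
The leading terms of $t_3/t_2$, $t_4/t_3$ and $t_5/t_4$ are these three denominators multiplied by $-t_1/r$, $-t_1/r$ and $-t_1$, respectively.

The computation is valid, and the rescaled quantities are real-analytic in $(s,\xi)$, wherever $\tau$, $r$, $1-r$ and all the denominators are nonzero. These conditions, the conditions $b\cdot v_k^0\neq0$, and the rank conditions on $p_k^0$ all amount to the nonvanishing of rational functions of the real coordinates of $\xi$. It is therefore enough to satisfy them at one point. If $\mathbb K=\mathbb R$ a complex point may be used, with the inner product extended bilinearly.

Take $\xi$ from Assumption 2. The map $(P,R)$ is a local diffeomorphism there, so $R$ is a local diffeomorphism on the hypersurface $P=0$. After moving $\xi$ slightly in that hypersurface, $b\cdot M^lR(\xi)\ne0$ for $l=0,1,2$. At this point $\tau=0$, $r=1/2$, and $\gamma/\tau$ is finite and nonzero. Clearing powers of $\tau$ shows that the $v_k^0$ extend smoothly across $P=0$, where
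$$
v_3^0=v_4^0=\frac{MR}{b\cdot R},\qquad v_5^0=\frac{2M^2R}{b\cdot MR}.
$$
Thus $p_4^0$ and $p_5^0$ are submersions there, and all the conditions hold at nearby points with $\tau\ne0$. ∎

An initial iterate $x_0$ will be called *tame* if, for $\varepsilon=0$, all iterates are defined with $w_{k+1}\neq w_k$, and there are $\Lambda>1$ and $G=G(x_0)>0$ such that for large $k$
$$
|b\cdot v_k|\ge\Lambda^{-k},\qquad\|v_k\|\le\Lambda^k,\qquad \log|t_k|=-G\rho^k+O(k). \tag{10}
$$

**Lemma 5** (Most initial iterates are tame). *The tame points have density one.*

By (8), the vectors $v_k$ follow two interleaved power iterations for $M$. The difficulty is that the divisors $b\cdot v_k$ can be small.

**Proof.** Fix $\Gamma$ from Lemma 4. Shrink it so that each of $p_4^0$ and $p_5^0$, completed by some linear coordinates, is a bi-Lipschitz chart on $\Gamma$. Fix a large $\Lambda$, and then let $s$ be small. Let $\Omega_k$ be the set of $\xi\in\Gamma$ for which the run from $s\xi$ satisfies
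$$
|b\cdot v_i|\ge\Lambda^{-i}\|v_i\|,\qquad4\le i\le k,
$$
with $\Omega_3=\Gamma$, and let $\Omega_\infty=\bigcap_k\Omega_k$. Constants below are independent of $s$, $\xi$ and $k$.

*Step 1: bounds on the iterates.* It is claimed that on $\Omega_{k-2}$ the state $S_k$ is defined, and that
$$
c\le\|v_k\|\le C\Lambda^k,\qquad\bigl|\log|t_k|-n_k\log s\bigr|\le C\rho^k,\qquad\omega_k\le s^{c\rho^k}. \tag{11}
$$
Lemma 4 starts the induction. Suppose (11) holds up to index $k$, and $\xi\in\Omega_{k-1}$. Then $E_k$ and $E_k'$ are $O(\Lambda^{2k}s^{c\rho^k})$, which is $o(\Lambda^{-k})$ as $s\to0$, uniformly in $k$. So (8) gives
$$
(4\|b\|\,\|M^{-1}\|)^{-1}\le\|v_{k+1}\|\le4\|M\|\Lambda^{k-1},\qquad \log|t_{k+1}|=\log|t_k|+\log|t_{k-3}|+O(k).
$$
Variation of constants gives the second bound of (11), since $\sum i\rho^{-i}<\infty$. The third follows from the second, since $n_k-n_{k-1}\ge c\rho^k$.

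On $\Omega_\infty$ the same recurrence gives $\log|t_k|=-G\rho^k+O(k)$, because its other characteristic roots lie inside the unit circle. By (11), $G>0$. Thus all points of $s\Omega_\infty$ are tame.

*Step 2: dependence on $\xi$.* Write $k=k_0+2l$ with $k_0\in\{4,5\}$, and let $p_k$ be the multiple of $M^{-l}v_k$ which lies in $\Pi$. By (8), $p_{k+2}$ is a multiple of $M^{-l}v_k+M^{-l-1}E'_{k+1}$. Hence, as long as $p_k$ is bounded, the increment $p_{k+2}-p_k$ is a function of $S_{k+1}$ which, with its derivative, is at most $N_ks^{c\rho^k}$ on a ball of radius $1/N_k$ about $S_{k+1}$. As $\sum_kN_ks^{c\rho^k}\to0$ for $s\to0$, the $p_k$ do remain defined and bounded.

On $\Omega_k$ this increment is Lipschitz in $\xi$, with a constant of the form $N_ks^{c\rho^k}$. For two points within a suitable distance $1/N_k$, this follows from (9) and the derivative bound. For points further apart, it follows from the bound on the increment itself. Summation gives, uniformly in $k$,
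$$
p_k-p_{k_0}^0\ \text{ has supremum and Lipschitz constant }o(1)\text{ on }\Omega_{k-2},\quad\text{as }s\to0 . \tag{12}
$$
Replacing $p_{k_0}^0$ by $p_k$ in the chart therefore leaves a map with a uniformly Lipschitz inverse. So for each Borel set $Z\subset\Pi$,
$$
|\{\xi\in\Omega_{k-2}:p_k\in Z\}|\le C|Z|, \tag{13}
$$
with $C$ independent of $\Lambda$. The same holds on $\Omega_\infty$ for the limits of the even and odd subsequences of $p_k$.

*Step 3: the excluded set.* If $n=2$ nothing is excluded for large $\Lambda$. Otherwise let $\xi\in\Omega_{k-1}\setminus\Omega_k$, so that $|b\cdot M^lp_k|<\Lambda^{-k}\|M^lp_k\|$. The functional $p\mapsto b\cdot M^lp$ has norm at least $\|b\|\,\|M^{-1}\|^{-l}$. Hence $p_k$ is within $(C/\Lambda)^k$ of its kernel, with $C$ independent of $\Lambda$.

In a bounded part of $\Pi$ such points form a set of measure $O((C/\Lambda)^k)$, since the segments joining them to the origin lie in a slab of that width. By (13), $|\Gamma\setminus\Omega_\infty|=O(1/\Lambda)$. Finitely many balls $\Gamma$ cover all but an arbitrarily small part of the unit ball, and $\Lambda$ is arbitrary. The result follows. ∎

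**Lemma 6** (The multipliers $\beta_k$). *Let $\varepsilon=0$.*

*(a) Suppose $\mu\in\mathbb K$. Almost every point is the center of a ball $\Gamma$ as in Lemma 4 with the following properties. For small $s$, all points of $s\Gamma$ are tame, and $\beta_k\to-\mu$ uniformly on them as $k\to\infty$. As $s\to0$, $\beta_k\to\beta_k^0$ in $C^1(\Gamma)$, uniformly in $k\ge5$. The functions $\beta_k^0(\xi)$ are homogeneous of degree zero, uniformly bounded in $C^1(\Gamma)$, and uniformly bounded away from zero.*

*(b) Suppose $\mathbb K=\mathbb R$ and $\mu\notin\mathbb R$. For $x_0$ in a set of density one, $\beta_k$ takes each sign on an infinite set of indices with bounded gaps.*

**Proof.** In the notation of the last proof, (8) and (11) give on $\Omega_\infty$
$$
v_{k+2}=\frac{M^{l+1}p_k}{b\cdot M^lp_k}+O(N_ks^{c\rho^k}),\qquad\beta_k=-b\cdot v_{k-1}+O(N_ks^{c\rho^k}). \tag{14}
$$

(a) Let $\mathcal O$ be the set of $p\in\Pi$ for which all the numbers $\mu^{-l}b\cdot M^lp$, and their limit, are nonzero. By Assumption 2 it is open and of full measure. On its compact subsets, $|b\cdot M^lp|$ and $\|M^lp\|$ are comparable to $|\mu|^l$, and the maps $p\mapsto M^{l+1}p/(b\cdot M^lp)$ are uniformly bounded in $C^2$.

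Since $p_4^0$ and $p_5^0$ are submersions, almost every point is the center of a ball $\Gamma$ which they both map into $\mathcal O$. By (12), $\Omega_\infty=\Gamma$ for large $\Lambda$ and small $s$. By (9), the error bounds in (14) then hold in $C^1(\Gamma)$. The assertions follow from (12) and (14), with $v_{k+2}^0=Mv_k^0/(b\cdot v_k^0)$ and $\beta_k^0=-b\cdot v_{k-1}^0$.

(b) By (13), for almost every $\xi\in\Omega_\infty$ the limit of $p_{4+2l}$ has a nonzero spectral component for the pair $\mu,\bar\mu$. With $\vartheta=\arg\mu$, there is then a phase $\phi$ such that, for $k=4+2l$ and $i=0,1$,
$$
|\mu|^{-l-i}\,b\cdot M^{l+i}p_k=c\cos((l+i)\vartheta+\phi)+o(1),\qquad l\to\infty .
$$
The function $\cos(\psi+\vartheta)/\cos\psi$ is finite and positive on one closed arc, and finite and negative on another. An irrational rotation visits each arc with bounded gaps, and (14) gives the result. ∎

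### 2.3. The nearly degenerate problem

For tame $x_0$ define
$$
h(\varepsilon)=\log_\rho\frac{2\log(1/\delta)}{(1+\rho)G(x_0)},\qquad j=\lceil h(\varepsilon)\rceil . \tag{15}
$$
By (10), unless $h$ is close to an integer, $j$ is the index of the degenerate iterate for which $|\log(|t_j|/\delta)|$ is least.

**Theorem 7** (Selection rule for Newton-Anderson(1)). *Let $x_0$ be tame, let $t_k$ refer to its run with $\varepsilon=0$, and let $\theta>0$. For all sufficiently small $\varepsilon>0$ such that*
$$
\operatorname{dist}(h(\varepsilon),\mathbb Z)\ge\theta\qquad\text{and}\qquad|\operatorname{Re}t_j|\ge\theta|t_j|,
$$
*Algorithm 2 applied to $f(\cdot,\varepsilon)$ from $x_0$ is well defined. It converges to $x_+$ if $\operatorname{Re}t_j>0$, and to $x_-$ if $\operatorname{Re}t_j<0$.*

For real problems the second condition is automatic. The perturbed run follows the degenerate one up to index $j$. It is then inverted in the circle $|t|=\delta$, and never again changes side.

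**Proof.** *Step 1: indices up to $j$.* Let $\alpha=G\rho^j/\log(1/\delta)=2\rho^{j-h}/(1+\rho)$. Then
$$
0.84<\alpha<1.16,\qquad\alpha(1+\rho^{-1})\le2\rho^{-\theta},\qquad\alpha(1+\rho)\ge2\rho^\theta . \tag{16}
$$
Since $j=O(\log\log(1/\delta))$, it holds that $N_j=\delta^{-o(1)}$, and $|t_{j+i}|=\delta^{\alpha\rho^i+o(1)}$ for bounded $i$.

By (10) there is a fixed index $k_1$ beyond which (9) applies and $\chi_k$ increases. The first $k_1$ steps depend smoothly on $\varepsilon$, so the perturbed state satisfies $\tilde S_{k_1}=S_{k_1}+O(\varepsilon)$. Both $\varepsilon$ and
$$
\chi_{j-1}=\delta^{\,2-\alpha(1+1/\rho)+o(1)}
$$
are bounded by a fixed positive power of $\delta$. Iterating (9) shows that $\|\tilde S_j-S_j\|\to0$.

From here on, $t_k$ and $\eta_k$ refer to the perturbed run. The values $t_{j-1}$ and $t_j$ have changed only by factors $1+o(1)$, and
$$
\|\eta_{j-1}\|\le\delta^{\alpha\rho^{-3}-o(1)},\qquad\|\eta_j\|\le\delta^{\alpha\rho^{-2}-o(1)}\le\delta^{0.43}.
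$$
Replacing $t$ by $-t$ if necessary, assume $\operatorname{Re}t_j>0$.

*Step 2: index $j+1$.* By (16), $t_j=o(t_{j-1})$ and $\delta^2=o(t_jt_{j-1})$. Hence $m(t_j)=o(m(t_{j-1}))$ and $2|w_0(t_{j-1})|\sim m(t_{j-1})\sim|t_{j-1}|\le\delta^{0.6}$. Also $T(t_j,t_{j-1})\sim\delta^2/t_j$.

Lemma 2 therefore applies with $\zeta=\delta^{\alpha\rho^{-3}-o(1)}$. The relative error in $t_{j+1}$ is $O((1+|t_j|^2/\delta^2)\zeta)$. This tends to zero by (16), because $2\alpha+\alpha\rho^{-3}=\alpha(1+\rho)$. Thus
$$
t_{j+1}=\frac{\delta^2}{t_j}(1+o(1)),\qquad\|\eta_{j+1}\|=O(\delta^{0.6}). \tag{17}
$$

*Step 3: later indices.* Let $q_k=q(t_k)$, and note that $q(\delta^2/t)=q(t)$. If $q_j\ge5$ then $q_{j+1}\ge4$, and Lemma 3 applies. So suppose $q_j<5$. It is claimed that, until two consecutive iterates have $q\ge4$,
$$
\operatorname{Re}t_k\ge\frac\theta4|t_k|,\qquad m(t_k)\le\delta^{0.83},\qquad\|\eta_k\|\le\delta^{0.43}\qquad(k\ge j), \tag{18}
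$$
and $1.4\le q_k/q_{k-1}\le2.1$ for $k\ge j+2$.

All values of $q$ that occur before this stopping time are less than 15. In that range, and in the sector of (18), the last identity of (4) shows that a small relative change in $t$ causes at most a proportional relative change in $q$. In particular $q_{j+1}\sim q_j$. The bounds (18) hold for $k=j$ and $k=j+1$ by (16) and (17).

Suppose the claim holds up to an index $k\ge j+1$. Then
$$
|t_k-t_{k-1}|\ge c\,(|t_k|+|t_{k-1}|).
$$
For $k=j+1$ this follows from (17) and $|t_j-\delta^2/t_j|\ge e^{-q_j}m(t_j)$. For larger $k$ it follows from $q_k/q_{k-1}\ge1.4$. By (4) and (5), Lemma 2 applies with $\zeta=2\delta^{0.43}$ and with $C_0$ depending only on $\theta$.

The point $T=T(t_k,t_{k-1})$ has $q(T)=q_k+q_{k-1}\ge q_j$. So (4) gives $m(T)=O(m(t_j))\le\delta^{0.84-o(1)}$, and in particular $|T|\ge\delta^{1.17}$. By (7),
$$
t_{k+1}=T+O(\delta^{1.26})=T\,(1+O(\delta^{0.09})),\qquad y_{k+1}=O(\delta^2).
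$$
This gives the last two bounds of (18) at index $k+1$. It also gives $q_{k+1}\sim q_k+q_{k-1}$, and hence the bounds on $q_{k+1}/q_k$.

Since $q_j\ge c\,\delta^{0.17}$ and $q_k$ grows geometrically, there are $O(\log(1/\delta))$ such steps. As $T$ preserves sectors, the largest value of $|\arg t_k|$ increases by only $O(\delta^{0.09}\log(1/\delta))$ in total. So the first bound of (18) persists as well. Two consecutive iterates with $q\ge4$ are therefore reached, and Lemma 3 completes the proof. ∎

## 3. Domain of convergence

In this section the domains of convergence to $x_+$ and $x_-$ are compared as $\varepsilon\to0$, beginning with the methods for which the choice is stable.

### 3.1. Newton and safeguarded Newton-Anderson

For real problems, the safeguards of [3, 8] replace $\gamma^{k+1}$ by $\lambda\gamma^{k+1}$, where $\lambda\in[0,1]$ is chosen at each step so that, for a fixed $\hat r\in(0,1)$,
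$$
|\lambda\gamma^{k+1}|\le\hat r\,|1-\lambda\gamma^{k+1}|\,\frac{\|w_{k+1}\|}{\|w_k\|}. \tag{19}
$$

**Theorem 8** (Stable selection). *(a) For $x_0$ in a set of density one, Algorithm 1 converges for all small $\varepsilon>0$ to $x_\sigma$, where $\sigma$ is the sign of $\operatorname{Re}t_1$ at $\varepsilon=0$.*

*(b) Let $\mathbb K=\mathbb R$, and let $|t_0|>0$ and $\|\eta_0\|$ be sufficiently small. Then Algorithm 2 with the safeguard (19) converges for all small $\varepsilon>0$ to $x_\sigma$, where $\sigma$ is the sign of $t_0$.*

Part (a) is closely related to the results of [6], and is included for comparison.

**Proof.** By symmetry take $\sigma=+$, and let $K$ be a large constant.

(a) Let $x_0=s\xi$. For almost every $\xi$, the number $\tau$ from the proof of Lemma 4 has $\operatorname{Re}\tau\ne0$, and $\eta_1=O(s)$. While $|t_k|\ge K\delta$, (6) gives
$$
t_{k+1}=\tfrac12t_k\bigl(1+O(|t_k|+\|\eta_k\|+\delta^2/|t_k|^2)\bigr),\qquad\eta_{k+1}=O(|t_k|).
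$$
The total change in $\arg t_k$ is $O(s+K^{-2})$. So an iterate with $q\ge c$ and $\eta=O(\delta)$ is reached. On the disc $q\ge c$, the function $e^{-q}$ is Lipschitz in $t/\delta$ and the errors in (6) are $O(\delta^2)$. By (4), the hypotheses of Lemma 3 hold after a bounded number of further steps.

(b) Suppose consecutive iterates satisfy $K\delta\le t\le0.6\,t'$ with $t',\eta,\eta'$ small, as $x_1$ and $x_0$ do. By (6), both $g^t(x)$ and $\|g(x)-x\|$ equal $t/2$ up to a small relative error, and likewise at $x'$. By the proof of Lemma 1, $\gamma$ is negative and $O(t/t')$. With $\nu=-\lambda\gamma\ge0$, the next iterate has $\hat t=(1+\nu)g^t(x)-\nu g^t(x')$. Thus (19) gives
$$
(1-\hat r)\,t/3\le\hat t\le0.6\,t,\qquad\hat y/\hat t=O(t').
$$
This continues until $t<K\delta\le t'$. At that point $\eta$ and $\eta'$ are $O(\delta)$, and $\delta<t\le 0.6\,t'=O(\delta)$. So $q(t')\ge2c$ and $q(t)\ge q(t')+c$ for a fixed $c>0$.

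As long as these inequalities hold with $q(t')<4$, the points $t/\delta$ and $t'/\delta$ are a fixed distance apart, and Lemma 2 applies. Up to $O(\delta^2)$, the next iterate is then a convex combination of $(g_0(t),0)$ and $(T(t,t'),0)$. The sets $\{q\ge\mathrm{const}>0\}$ are intervals, so (4) gives
$$
e^{-q(\hat t)}\le e^{-q(t)-q(t')}+O(\delta).
$$
Hence either $q(t)$ and $q(\hat t)$ are both at least 4, or the two inequalities hold for the next pair. Lemma 3 applies after a bounded number of steps. ∎

### 3.2. Real problems

By (15), the natural variable is $\log\log(1/\varepsilon)$. The *frequency* of a set $\mathcal E$ of parameter values is defined as
$$
\lim_{L\to\infty}\frac1L\,\bigl|\{u\in[0,L]:\exp(-e^u)\in\mathcal E\}\bigr| .
$$
Lower frequency and lower density are defined with $\liminf$. Let $\sigma_k$ be the sign of $t_k$ in the run with $\varepsilon=0$. By Theorem 7, $(\sigma_k)$ lists the roots selected in succession as $\varepsilon$ decreases.

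**Theorem 9** (Branch switching). *Let $\mathbb K=\mathbb R$.*

*(a) Suppose $\mu$ is real. For $x_0$ in a set of density one, the sequence $-\operatorname{sign}(\mu)\,\sigma_k$ is either eventually equal to $+$, or eventually repeats the word*
$$
+\ +\ +\ -\ -\ -\ -\ +\ -\ +\ -\ -\ +\ +\ - \tag{20}
$$
*of length 15. In the first case Algorithm 2 converges to $x_{-\operatorname{sign}\mu}$ with frequency one. In the second it converges to that root with frequency $7/15$, and to the other with frequency $8/15$. The second case occurs on a set of lower density at least $1/2$.*

*(b) Suppose $\mu$ is not real. For $x_0$ in a set of density one, Algorithm 2 converges to each of the two roots with positive lower frequency.*

Thus from at least half of the initial iterates, Newton and Newton-Anderson converge to different roots for a set of $\varepsilon$ of positive lower frequency. The word (20) is a maximal length sequence of a four-stage linear feedback shift register [13].

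**Proof.** Since $\delta^2\sim\mathrm{const}\cdot\varepsilon^\ell$,
$$
h(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log\rho}+\mathrm{const}+o(1).
$$
The parameter values excluded in Theorem 7 have frequency $2\theta$, and $\theta$ is arbitrary. So the frequency, or lower frequency, of each root equals that of the corresponding sign in $(\sigma_k)$. By (8),
$$
\sigma_{k+1}=\operatorname{sign}(\beta_k)\,\sigma_k\sigma_{k-3}. \tag{21}
$$

In case (b), a long constant stretch of $\sigma_k$ would force one of $\operatorname{sign}\beta_k$, contrary to Lemma 6(b). So both signs occur with bounded gaps.

In case (a), Lemma 6(a) gives $\beta_k\to-\mu$. Write $-\operatorname{sign}(\mu)\sigma_k=(-1)^{z_k}$. For large $k$, (21) becomes $z_{k+1}=z_k+z_{k-3}\pmod 2$. The zero state of this recurrence is fixed. The other fifteen states form the single cycle $000111101011001$, which is (20).

It remains to bound the density. The balls of Lemma 6(a) may be chosen in pairs $\Gamma,-\Gamma$. Compare the runs from $s\xi$ and $-s\xi$ for small $s$. By Lemma 4, their signs $\sigma_k$ differ by the factor $(-1)^{n_k}$ for $2\le k\le5$. By Lemma 6(a), their multipliers $\beta_k$ have the same sign for every $k\geq5$. By (21), the signs $\sigma_k$ then differ by $(-1)^{n_k}$ for every $k\ge2$. Since $n_k\bmod 2$ runs through the cycle of length 15, at most one of the two sign sequences is eventually constant. ∎

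### 3.3. Complex problems

Let $\mathcal B_\pm(\varepsilon)$ be the set of initial iterates from which Algorithm 2 converges to $x_\pm$.

**Theorem 10** (Equidistribution of the domains of convergence). *Let $\mathbb K=\mathbb C$. There is a bounded open set $\Omega$ of density one such that, for every measurable $A\subset\Omega$,*
$$
\lim_{\varepsilon\to0}|A\cap\mathcal B_+(\varepsilon)|=\lim_{\varepsilon\to0}|A\cap\mathcal B_-(\varepsilon)|=\tfrac12|A| .
$$

**Proof.** Let $\Omega$ be the union of the interiors of the sets $s\Gamma$ from Lemma 6(a), with $s$ small enough for each $\Gamma$. It has density one, and countably many of these sets cover it. So it suffices to treat $A\subset s\Gamma$.

Choose logarithms continuously on $\Gamma$, with $\log\beta_k\to\log(-\mu)$ and
$$
\log t_{k+1}=\log t_k+\log t_{k-3}+\log\beta_k .
$$
Since $\rho$ is the only characteristic root outside the open unit disc,
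$$
\log t_k=-(G+\mathrm i\Theta)\rho^k-\log(-\mu)+o(1),\qquad k\to\infty, \tag{22}
$$
with $\Theta$ real. By variation of constants, $G+\mathrm i\Theta$ is a fixed linear combination of $\log t_2,\dots,\log t_5$ and $\sum_k\rho^{-k}\log\beta_k$. It is $C^1$ on $\Gamma$ by Lemma 6(a).

Replace $\xi$ by $e^\zeta\xi$ with $\zeta\in\mathbb C$, and differentiate at $\zeta=0$. Lemma 4 gives $d\log t_k=n_k\,d\zeta+O(s)|d\zeta|$ for $2\le k\le5$. Lemma 6(a) gives $d\log\beta_k=o(1)|d\zeta|$ as $s\to0$, uniformly in $k$. Therefore
$$
d(G+\mathrm i\Theta)=-n_\infty\,d\zeta+o(1)|d\zeta| .
$$
For small $s$, the map $(G,\Theta)$ is thus a submersion into $\mathbb R^2$. It carries Lebesgue measure on $A$ to a measure $\varphi(G,\Theta)\,dG\,d\Theta$, where $\varphi$ is integrable and compactly supported in $G>0$.

Fix a small $\theta>0$. Let $A_+(\varepsilon)$ be the set of $x_0\in A$ for which
$$
\operatorname{dist}(h(\varepsilon),\mathbb Z)\ge\theta,\qquad\cos\bigl(\rho^j\Theta+\arg(-\mu)\bigr)\ge2\theta .
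$$
By (22) and Theorem 7, no fixed $x_0$ lies in $A_+(\varepsilon)\setminus\mathcal B_+(\varepsilon)$ once $\varepsilon$ is small. By dominated convergence, the measure of this difference tends to zero.

By (15), $h$ and $j$ depend on $x_0$ only through $G$, and $j\to\infty$ as $\varepsilon\to0$. Apply the Riemann-Lebesgue lemma for bounded periodic functions to the integral in $\Theta$, for fixed $G$, and then dominated convergence in $G$. The set on which the second condition holds is found to have measure tending to $|A|\arccos(2\theta)/\pi$.

Within the support of $\varphi$, the first condition fails for a set of $G$ of length $O(\theta)$. The integral of $\varphi$ over the corresponding strips tends to zero with $\theta$, uniformly in $\varepsilon$. Letting $\theta\to0$ gives $\liminf|A\cap\mathcal B_+(\varepsilon)|\ge|A|/2$. The same holds for $\mathcal B_-(\varepsilon)$, and the two sets are disjoint. ∎

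### 3.4. Discussion

The problem from [6] which was tested in [2, Section 3] is, with subscripts now denoting components,
$$
f(x_1,x_2)=\begin{pmatrix}(x_1-1)+(x_2-3)^2\\ \varepsilon(x_2-3)+\tfrac32(x_1-1)(x_2-3)+(x_2-3)^2+(x_2-3)^3\end{pmatrix}.
$$
At $\varepsilon=0$ it takes the form (1) on exchanging the equations and setting $t=x_2-3$, $y=x_1-1$. Then $P=t^2+\frac32ty$, $R=t^2$, $b=\frac34$ and $\mu=M=-\frac34$. Assumption 2 holds with $\xi=(-3,2)$. Here $\delta\sim\varepsilon/2$, and $x_+$ is the root $(1,3)^T$.

Since $\tau$ is odd in $\xi$, Theorem 8 shows that each root has a set of initial iterates of density $1/2$ from which Newton finds it for all small $\varepsilon$. By Theorem 9, on a set of lower density at least $1/2$, Newton-Anderson finds $x_+$ with frequency $7/15$ and $x_-$ with frequency $8/15$. From the remaining initial iterates, apart from a set of density zero, it finds $x_+$ with frequency one.

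So the difference observed in [2] at $\varepsilon=10^{-6}$ persists for arbitrarily small $\varepsilon$. Moreover, the initial iterates from which Newton-Anderson finds $x_-$ for all small $\varepsilon$ have density zero.

The index $j$ advances by one each time $\delta$ is replaced by $\delta^\rho$. A full period of (20) multiplies $\log(1/\delta)$ by $\rho^{15}\approx126$, so only part of a period can be seen in double precision.

## 4. Conclusion

Near a generic double root, the solution selected by Newton-Anderson(1) is determined by a single iterate of the degenerate problem, the one whose error is logarithmically closest to the separation of the roots. The signs or phases of those iterates obey a multiplicative recurrence. For real problems this causes infinitely many changes of branch from at least half of the nearby initial iterates. For complex problems it causes the two domains of convergence to equidistribute. Newton's method has neither behavior, and for real problems $\gamma$-safeguarding preserves the branch from initial iterates near the null space.

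The results are asymptotic, assume exact arithmetic, and concern depth one without damping. Greater depths and roots of higher multiplicity are not covered.
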